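\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Optimal Learning of Joint Alignments under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint alignment, $n$ items carry hidden labels in $\Z_k$, and an oracle reports differences of labels corrupted by independent additive noise. We ask how many queries are needed when the noise distribution is unknown and need not favor the correct answer. We assume only that it is at total variation distance at least $\eps$ from each of its nonzero shifts. With $m=n\log n$ and $q$ the smallest prime factor of $k$, we prove that the non-adaptive query complexity of exact recovery is
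\[
\Theta\Big(\frac{m}{\eps^2}+\frac{\sqrt{mk}}{\eps^2}+\frac{m^{3/7}k^{4/7}}{\eps^{8/7}}+\frac{m^{1/3}k^{2/3}}{q^{1/3}\eps^{4/3}}\Big),
\]
provided that there are enough pairs to query. Thus not knowing the noise costs only a constant factor up to $k\approx n\log n$, and beyond that point the cost depends on the arithmetic of $k$. For constant $\eps$, and ignoring logarithms, the answers to all pairs suffice up to $k\approx n^{11/4}$ when $k$ is prime, but only up to $k\approx n^{5/2}$ when $k$ is even. Adaptivity saves at most a logarithmic factor. Our general decoder takes exponential time; for small $k$ we give a polynomial-time one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Joint alignment is the task of recovering the orientations of many objects from unreliable comparisons between them. There is a set $V=[n]$ of items and an unknown labeling $g:V\to\Z_k$. A query is an ordered pair $(x,y)$ of distinct items, and its answer is
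\begin{equation}
\label{eq:model}
\tilde f(x,y)=g(x)-g(y)+\eta_{xy}\in\Z_k ,
\end{equation}
where the $\eta_{xy}$ are independent with a common distribution $P$. Each unordered pair may be queried once, in a direction chosen by the algorithm. The aim is to output $g$ up to an additive constant.

Larsen, Mitzenmacher and Tsourakakis~\cite{LMT} study the case where $P$ gives mass $1/k+\delta$ to zero and is uniform elsewhere. Their algorithm aligns two \emph{seed} items $z,z'$ by a plurality vote over the values $\tilde f(z,b)-\tilde f(z',b)$. This step would make sense without any bias towards zero. Write $P_a$ for the distribution of $\eta+a$. For independent $\eta,\eta'$ drawn from an arbitrary $P$,
\begin{equation}
\label{eq:auto}
\Pr[\eta-\eta'=0]-\Pr[\eta-\eta'=a]=\tfrac12\|P-P_a\|_2^2 .
\end{equation}
So the vote leans towards the truth even if the oracle is never right, and it uses no knowledge of $P$. This suggests our question: \emph{how many queries does joint alignment need when $P$ is unknown?}

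Some assumption is necessary, since if $P=P_a$ then the labels $g(v)$ and $g(v)+a$ cannot be told apart. We call $P$ \emph{$\eps$-aperiodic} if $\frac12\|P-P_a\|_1\ge\eps$ for every $a\neq0$. An algorithm is given $n$, $k$ and $\eps$, and must succeed for every labeling and every $\eps$-aperiodic $P$.

\spara{Related Work.} For the biased noise above, with $k\le n^{o(1)}$ and $\delta$ between roughly $n^{-1/4}$ and $1/2k$, the non-adaptive query complexity is $\Theta(n\log n/(k\delta^2))$~\cite{LMT}; see also~\cite{MT}. Chen and Cand\`es~\cite{CC} and Chen, Suh and Goldsmith~\cite{CSG} treat general noise distributions with decoders built from the likelihood, and so from $P$. For a known $\eps$-aperiodic $P$, order $n\log(nk)/\eps^2$ queries suffice.

The closest work on unknown distributions is in distribution testing. Testing whether two unknown distributions on $k$ symbols are equal takes order $k^{2/3}$ samples~\cite{BFRSW,Val,CDVV}. Diakonikolas et al.~\cite{DGKPP} determine the sample complexity for error probability $e^{-m}$. For even $k$, our bound agrees with theirs up to constants. Gerber and Polyanskiy~\cite{GP} find the corresponding trade-off for deciding which of two sampled distributions produced a third sample. In those problems the two distributions are unrelated. Here one is a translate of the other, and we show that this helps unless $\Z_k$ has a small subgroup. To our knowledge, neither the exponent $4/7$ nor the dependence on $q$ has appeared in this context.

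We borrow several ideas. Normalizing by empirical mass, and hiding light symbols among randomly placed heavy ones, come from closeness testing~\cite{BFRSW,CDVV,DK}. Random sign perturbations of the uniform distribution are from Paninski~\cite{Pan}. Our decoder selects a labeling by pairwise tests, in the tradition of Le Cam and Birg\'e~\cite{Bir}. Each test is a product of fair bets of the kind used by Shekhar and Ramdas~\cite{SR}. The seed set, and the comparison of two answers through a common endpoint, come from~\cite{LMT}.

\spara{Our Results.} Let $q$ be the smallest prime factor of $k$, and put
\begin{equation}
\label{eq:Q}
Q(m)=\max\Big\{\frac{m}{\eps^2},\ \frac{\sqrt{mk}}{\eps^2},\ \frac{m^{3/7}k^{4/7}}{\eps^{8/7}},\ \frac{m^{1/3}k^{2/3}}{q^{1/3}\eps^{4/3}}\Big\}.
\end{equation}
We give a non-adaptive algorithm that makes $O(Q(n\log n))$ queries whenever $Q(n\log n)$ is at most a small constant times $n^2$ (Theorem~\ref{thm:upper}). Every non-adaptive algorithm needs $\Omega(Q(n\log n))$ queries, and every adaptive one needs $\Omega(Q(n))$ (Theorem~\ref{thm:lower}). For a small constant $\eps$ and $k\ge n\log n$, the non-adaptive bounds read as follows, up to constant factors.

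\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & optimal number of queries & largest $k$ for which recovery is possible\\ \hline
$k$ prime & $(n\log n)^{3/7}k^{4/7}$ & $n^{11/4}/\log^{3/4}n$\\
$k$ even & $(n\log n)^{1/3}k^{2/3}$ & $n^{5/2}/\log^{1/2}n$
\end{tabular}
\end{center}

When $k\gg n\log n$ these query counts are $o(k)$, so the labels are recovered exactly from too few answers to learn $P$. The general decoder searches over all labelings. When $k^3\log n\ll n\eps^4$, an extension of the algorithm of~\cite{LMT} attains the optimal count in polynomial time (Proposition~\ref{prop:poly}).

Here is the intuition for the exponents. In a small sample, the fine structure of $P$ shows only through repeated values. An adversary can drown these in accidental repetitions by adding small clumps of mass that look the same after a shift. Cosets of a subgroup are perfect clumps, but they have at least $q$ elements. Smaller clumps are only approximately invariant: a smooth bump of width $L$ leaks information of order $L^{-2}$ per sample about the shift. Balancing this leak against the masking effect gives $4/7$. Our algorithm shows that the adversary has no better option.

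\section{Proposed Method}
\label{sec:method}

\subsection{Preliminaries}
\label{sec:prelim}

Throughout, $k\ge2$, $n$ exceeds a large absolute constant, and $0<\eps\le\eps_0$ for a small absolute constant $\eps_0$. Logarithms are natural, and all implied constants are absolute. Given $m\ge n$, set
\begin{equation}
\label{eq:gamma}
M=Q(m),\qquad \mu=M/k,\qquad \gamma=\min\big\{\eps^2,\ \mu\eps^4,\ (\mu\eps^2)^{4/3},\ q\mu^2\eps^4\big\}.
\end{equation}
Each of these four terms, multiplied by $M$, increases with $M$ and equals $m$ when $M$ is the corresponding term of~\eqref{eq:Q}. Hence
\[
M\gamma=m .
\]
Our results rest on two lemmas, proved in Section~\ref{sec:ineq}. Together they say that after $M$ samples from $P$, one more sample carries information of order $\gamma$, in the worst case, about whether it has been shifted.

For $\phi:\Z_k\to\mathbb{R}$, $a\in\Z_k$ and $\kappa>0$, define the \emph{gain}
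\[
\Gamma_\kappa(a,\phi)=\E_{X\sim P}\Big[\phi(X)-\phi(X+a)-\kappa\big(\phi(X)^2+\phi(X+a)^2\big)\Big].
\]

\begin{lemma}[Detecting a shift]
\label{lem:detect}
Let $m=n\log n$ and assume $M\le n^2$. There is a randomized procedure that maps any $\lceil 10M\rceil$ elements of $\Z_k$ to functions $\phi_a:\Z_k\to[-\frac14,\frac14]$, one for each $a\ne0$, with the following guarantee. If the inputs are independent samples from an $\eps$-aperiodic $P$, then with probability $1-O(1/n)$ we have $\Gamma_4(a,\phi_a)\ge c_1\gamma$ for all $a\neq0$. Here $c_1>0$ is a constant.
\end{lemma}

For $\lambda:\Z_k\to[0,\infty)$, a \emph{Poisson sample of intensity $\lambda$} contains each $x$ a Poisson$(\lambda(x))$ number of times, independently over $x$. Equivalently, it consists of Poisson$(|\lambda|)$ independent draws from $\lambda/|\lambda|$, where $|\lambda|=\sum_x\lambda(x)$. Given a random $\lambda$, a shift $a$ and $0<r\le1$, let $H_0$ and $H_1$ be the laws of three Poisson samples, independent given $\lambda$, with intensities
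\[
H_0:\ \big(\lambda,\ r\lambda,\ r\lambda\big),\qquad\qquad H_1:\ \big(\lambda,\ r\lambda(\cdot-a),\ r\lambda(\cdot+a)\big).
\]
The function $\lambda$ is not observed. We call the last two samples the \emph{short} ones.

\begin{lemma}[Hiding a shift]
\label{lem:hide}
For every $m\ge n$ there are $a\neq0$ and a random $\lambda$ such that $|\lambda|\ge M/2$ always, $\lambda/|\lambda|$ is $\eps$-aperiodic with probability $1-o(1)$, and
\[
\KL(H_1\|H_0)\le C_1\, rM\gamma=C_1\,rm\qquad\text{for all }0<r\le1 .
\]
Here $C_1$ is a constant, and $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters.
\end{lemma}

\subsection{Upper bound - Proposed Algorithm}
\label{sec:upper}

Take $m=n\log n$ and assume $M\le cn^2$ for a small constant $c$. Since $M\ge\sqrt{nk}$, this implies $k\le n^3$.

The \emph{residual} of a query $(x,y)$ under a labeling $h$ is $\tilde f(x,y)-h(x)+h(y)$. The residuals under $g$ are identically distributed. We let a labeling $h$ refute another labeling $h'$ by winning bets that would be fair if $h'$ were the truth. Labelings that differ by a constant are identified. The distance $d(h,h')$ is $n$ minus the size of the largest level set of $h-h'$. At most $(nk)^w$ labelings are at distance $w$ from a given one.

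Let $s=\lceil CM/n\rceil$ for a large constant $C$, and choose $c$ small enough that $s<n/5$. Fix a seed set $S=\{z_1,\dots,z_s\}$ and identify $V\setminus S$ with $\Z_{n-s}$. For every $v\in\Z_{n-s}$ we make
\begin{itemize}
\item the \emph{test pair} of queries $(z_i,v+i)$ and $(v,v+i)$, for each $1\le i\le s$;
\item the \emph{training query} $(v,v+i)$, for each $s<i\le 2s$.
\end{itemize}
Since $4s<n-s$, no unordered pair occurs twice. There are $O(M)$ queries in all, and at least $\lceil10M\rceil$ are training queries.

For a labeling $h$, let $\phi^h_a$ be the functions that Lemma~\ref{lem:detect} computes from the training residuals under $h$, and put $\phi_0^h=0$. Let $h'$ be another labeling and $u=h-h'$. For the test pair indexed by $(i,v)$, let $X$ and $X'$ be the residuals under $h$ of $(z_i,v+i)$ and $(v,v+i)$, respectively, and set
\[
a=u(z_i)-u(v),\qquad W_{i,v}=\phi^h_a(X')-\phi^h_a(X+a)\in[-\tfrac12,\tfrac12].
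\]
We say that $h$ \emph{refutes} $h'$ if
\[
\Pi(h,h'):=\prod_{i,v}(1+W_{i,v})\ \ge\ (nk)^{2d(h,h')} .
\]

\begin{lemma}[The truth survives]
\label{lem:sound}
With probability $1-O(1/n)$, no other labeling refutes $g$.
\end{lemma}

\begin{proof}
Condition on the training answers and on the coins of the procedure. This fixes every $\phi_a^h$. Take $h'=g$, and let $\eta,\eta'$ be the noise values in the test pair $(i,v)$. Then
\[
X+a=\eta-u(v)+u(v+i),\qquad X'=\eta'-u(v)+u(v+i).
\]
These have the same distribution, so $\E W_{i,v}=0$. Different test pairs are independent, so $\E\,\Pi(h,g)=1$. By Markov's inequality and a union bound, $g$ is refuted with probability at most $\sum_{w\ge1}(nk)^{w}(nk)^{-2w}=O(1/n)$.
\end{proof}

\begin{lemma}[The truth refutes the rest]
\label{lem:power}
With probability $1-O(1/n)$, $g$ refutes every other labeling.
\end{lemma}

\begin{proof}
Fix $h'$ at distance $w\geq1$ from $h=g$. Let $p$ be the fraction of test pairs with $a\neq0$, that is, with $u(z_i)\ne u(v)$. By averaging, $u$ takes a single value on at least a $1-p$ fraction of $V\setminus S$, and a single value on at least a $1-p$ fraction of $S$. If $p<1/4$ these values coincide, because otherwise $p\ge(1-p)^2$. In that case $w\le pn$. So in all cases $w\le4pn$, and at least $ws/8$ test pairs have $a\ne0$.

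The training residuals under $g$ are independent samples from $P$. Condition on these and on the coins, assuming that the conclusion of Lemma~\ref{lem:detect} holds. This event does not depend on $h'$. In each test pair, $X$ and $X'$ have distribution $P$. We have $(1+W)^{-1}\le1-W+2W^2$ for $|W|\le\frac12$, and $W_{i,v}^2\le2\phi^g_a(X')^2+2\phi^g_a(X+a)^2$. Therefore, for $a\neq0$,
\[
\E(1+W_{i,v})^{-1}\le1-\Gamma_4(a,\phi_a^g)\le e^{-c_1\gamma}.
\]
By Markov's inequality applied to $1/\Pi(g,h')$, the labeling $h'$ escapes refutation with probability at most $(nk)^{2w}e^{-c_1\gamma sw/8}$. Now $\gamma s\ge C\log n$ and $k\le n^3$. For large $C$, the sum over all $h'$ is $O(1/n)$.
\end{proof}

\begin{algorithm}[h]
\caption{\label{alg:main} Joint Alignment under Unknown Noise}
\begin{algorithmic}
\STATE Choose a seed set of size $\lceil C\,Q(n\log n)/n\rceil$ and make all test and training queries.
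\STATE For each labeling $h$, compute the functions $\phi_a^h$ from its training residuals.
\STATE For each pair of distinct labelings $h,h'$, compute $\Pi(h,h')$.
\STATE Output a labeling that no other labeling refutes, if there is one.
\end{algorithmic}
\end{algorithm}

Lemmas~\ref{lem:sound} and~\ref{lem:power} give our upper bound.

\begin{theorem}
\label{thm:upper}
There is a constant $c>0$ such that the following holds when $Q(n\log n)\le cn^2$. Algorithm~\ref{alg:main} makes $O(Q(n\log n))$ non-adaptive queries, and for every $g$ and every $\eps$-aperiodic $P$ it recovers $g$ with probability $1-O(1/n)$.
\end{theorem}

For small $k$ the search over labelings can be avoided.

\begin{proposition}
\label{prop:poly}
If $k^3\log n\le cn\eps^4$ for a small constant $c$, then $O(n\log n/\eps^2)$ non-adaptive queries and polynomial time suffice to recover $g$ with probability $1-O(1/n)$.
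\end{proposition}

\begin{proof}
Let $s=\lceil C\log n/\eps^2\rceil$ for a large constant $C$. Choose disjoint sets $S,T$ of sizes $\lceil\sqrt k\rceil s$ and $\lceil Ck^2\log n/\eps^4\rceil$. Both sizes are at most $n/2k$. Query all pairs within $S$, all pairs in $T\times S$, and all pairs in $(V\setminus S)\times S'$ for a fixed $S'\subseteq S$ of size $s$. This makes $O(ns)$ queries.

The gap in~\eqref{eq:auto} is at least $2\eps^2/k$. By Hoeffding's inequality, the plurality votes over $\{\tilde f(b,z')-\tilde f(b,z)\}_{b\in T}$ give $g(z)-g(z')$ for all $z,z'\in S$. The residuals within $S$ are then $\Omega(ks^2)$ samples from $P$, and their empirical distribution $\hat P$ is within total variation distance $\eps/10$ of $P$.

Normalize $g$ to agree with the labels found on $S$. For $v\notin S$, the values $\tilde f(v,z)+g(z)$, $z\in S'$, are $s$ samples from $P_{g(v)}$, independent of the noise within $S$. Apply the minimum distance estimate to the $k$ shifts of $\hat P$. By~\cite[Chapter 6]{DL}, it returns a shift within distance $3\eps/10+2\beta$ of $P_{g(v)}$, where $\beta$ is the largest error of the empirical frequencies of the sets $\{x:\hat P_a(x)>\hat P_{a'}(x)\}$. Hoeffding's inequality gives $\beta\le\eps/10$ for all $v$. Every wrong shift is at distance at least $9\eps/10$, so the estimate returns $g(v)$. The total failure probability is $O(1/n)$.
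\end{proof}

\subsection{Lower bound}
\label{sec:lower}

We now show that each of the four terms in~\eqref{eq:Q} is necessary.

\begin{theorem}
\label{thm:lower}
Let $\Alg$ be a possibly randomized algorithm that recovers $g$ with probability at least $2/3$, for every $g$ and every $\eps$-aperiodic $P$. Then $\Alg$ makes $\Omega(Q(n))$ queries in the worst case. If $\Alg$ is non-adaptive, it makes $\Omega(Q(n\log n))$ queries.
\end{theorem}

Take $m=n\log n$ in the non-adaptive case and $m=n$ otherwise. Suppose that $\Alg$ makes at most $cM$ queries, for a small constant $c$.

\spara{Hard Distribution.} Take $a$ and $\lambda$ from Lemma~\ref{lem:hide}, and let $P=\lambda/|\lambda|$. Let $g_0$ be the zero labeling. For $v\in V$, let $g_v$ give label $a$ to $v$ and label $0$ to every other item. All probabilities below include the choice of $\lambda$. On each of these labelings, $\Alg$ succeeds with probability at least $2/3-o(1)$.

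\spara{Simulating $\Alg$.} Call an item \emph{quiet} in a run if it occurs in at most $40cM/n$ queries. In every run, at most $n/20$ items are not quiet.

Fix $v$ and let $r=200c/n$. Given three samples drawn from $H_0$ or $H_1$, list each in uniformly random order. Run $\Alg$, answering queries that avoid $v$ from the first list, queries $(v,\cdot)$ from the second, and queries $(\cdot,v)$ from the third. Given $\lambda$ and the list lengths, the entries are independent. So, until a list runs out, this reproduces the oracle for $g_0$ under $H_0$ and the oracle for $g_v$ under $H_1$.

Given $\lambda$, the lengths are Poisson, with mean at least $M/2$ for the first list and at least $100cM/n$ for the others. We have $M/n\ge\eps_0^{-2}$, and we may choose $\eps_0$ after $c$. Hence, with probability at least $0.99$, the lists are long enough for every run in which $v$ is quiet. If they are not, the simulation gives no output.

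\spara{Performance of $\Alg$.} Suppose first that $\Alg$ is non-adaptive. The probability that an item is quiet then does not depend on the labeling, and it is at least $0.9$ for at least $n/2$ items. Among these choose $v$ such that, on labeling $g_0$, the output is $g_v$ with probability at most $2/n$. Consider the event that the simulation outputs $g_v$ and $v$ is quiet. It has probability at most $2/n$ under $H_0$, and at least $2/3-0.1-0.01-o(1)\ge1/2$ under $H_1$. The data processing inequality and Lemma~\ref{lem:hide} give
\[
\tfrac12\log(n/2)-\log2\ \le\ \KL(H_1\|H_0)\ \le\ 200\,C_1c\log n ,
\]
which is false for small $c$.

For adaptive $\Alg$, choose $v$ that is quiet with probability at least $0.95$ on labeling $g_0$. The event that the simulation outputs $g_0$ and $v$ is quiet has probability at least $0.6$ under $H_0$ and at most $0.4$ under $H_1$. Pinsker's inequality gives $0.08\le\KL(H_1\|H_0)\le200\,C_1c$, again false for small $c$. This proves Theorem~\ref{thm:lower}. \qed

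\subsection{Concentration and Divergence Inequalities}
\label{sec:ineq}

It remains to prove the lemmas of Section~\ref{sec:prelim}. For the first, we cut $\Z_k$ into progressions of difference $a$ and compare empirical frequencies $\ell$ steps apart. The lag $\ell=1$ works unless accidental repetitions are very frequent. In that case $P$ must vary strongly within progressions, and some other lag works.

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
Put $\lambda=MP$. From the inputs extract four independent Poisson samples of intensity $\lambda$, and $\lceil M\rceil$ further draws for validation. There are enough inputs except with probability $e^{-\Omega(M)}$; if there are not, output zero functions. Set
\[
L=\max\Big\{2,\ \big\lfloor\min\{q,\ 1/\mu,\ (\mu\eps^2)^{-2/3}\}\big\rfloor\Big\}.
\]

\emph{Blocks.} Fix $a\ne0$. A \emph{block} is a progression of $L$ terms with difference $a$. The order of $a$ is at least $q\ge L$, so we can fix a family of disjoint blocks that covers at least half of $\Z_k$. The covered points that are not first in their block make up at least a quarter of $\Z_k$. Since $\sum_y|\lambda(y)-\lambda(y-a)|\ge2\eps M$, some translate of the family satisfies
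\begin{equation}
\label{eq:capture}
\sum_B\sum_{i=1}^{L-1}|\lambda_{i+1}-\lambda_i|\ge\eps M/2 .
\end{equation}
Here the points of a block $B$ are numbered $1,\dots,L$, and $\lambda_i$ is the intensity at point $i$. We analyze this translate, ignoring blocks of zero mass. For a lag $1\le\ell<L$ define
\[
t_B=\sum_i\lambda_i,\quad e_B=\sum_i\lambda_i^2,\quad \Delta_{B,\ell}=\sum_{i=1}^{L-\ell}(\lambda_{i+\ell}-\lambda_i)^2,\quad \Delta_\ell=\sum_B\frac{\Delta_{B,\ell}}{1+t_B},\quad \Delta^*=\max_\ell\Delta_\ell .
\]
By~\eqref{eq:capture} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:signal}
\Delta_1\ge\frac{(\eps M/2)^2}{k+LM}.
\end{equation}
The identity $Le_B=t_B^2+\sum_{\ell}\Delta_{B,\ell}$ and the bound $t^2/(1+t)^2\le\min\{t,1\}$ give
\begin{equation}
\label{eq:energy}
\sum_B\frac{e_B}{(1+t_B)^2}\le Z+\Delta^*,\qquad\text{where } Z=\frac{\min\{M,k\}}{L}.
\end{equation}

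\emph{A good lag.} We claim that some $\ell$ satisfies
\begin{equation}
\label{eq:lag}
G_\ell:=\frac{\Delta_\ell^2}{\ell\,(Z+\Delta^*)}=\Omega(M\gamma).
\end{equation}
If $\mu\ge1$, then $L=2$ and $\Delta^*=\Delta_1=\Omega(\eps^2M)$ by~\eqref{eq:signal}. So $G_1=\Omega(M\min\{\eps^2,\mu\eps^4\})$, as required.

If $\mu<1$, the choice of $L$ gives $LM\le2k$, $\gamma=\Theta(L\mu^2\eps^4)$ and $\gamma=O(L^{-2})$. Also $Z=M/L$, and $\Delta_1=\Omega(\mu\eps^2M)$ by~\eqref{eq:signal}. When $\Delta^*\le Z$ we get $G_1\ge\Delta_1^2/2Z=\Omega(ML\mu^2\eps^4)$. When $\Delta^*>Z$, the lag attaining $\Delta^*$ has $G_\ell\ge\Delta^*/2L\ge M/2L^2$. This proves~\eqref{eq:lag}. Fix such an $\ell$, and note that $\Delta_\ell\ge G_\ell=\Omega(m)$.

\emph{The statistic.} For a point $i$ of a block $B$, define a function supported on the points $2,\dots,L$ of $B$ by
\[
\psi_i=\mathbf 1\{i>\ell\}\,\mathbf 1_{(i-\ell,\,i]}-\mathbf 1\{i+\ell\le L\}\,\mathbf 1_{(i,\,i+\ell]} .
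\]
Given a Poisson sample, let $F_B$ be the average of $\psi_i$ over the sample points $i$ in $B$, counted with multiplicity. Let $F_B=0$ if there are none. The $F_B$ are independent and have disjoint supports, and $F=\sum_BF_B$ satisfies $|F|\le1$. Write
\[
D(\phi)=\sum_y\phi(y)\big(\lambda(y)-\lambda(y-a)\big),\qquad \|\phi\|^2=\sum_y\phi(y)^2\big(\lambda(y)+\lambda(y-a)\big),
\]
so that $M\,\Gamma_\kappa(a,\phi)=D(\phi)-\kappa\|\phi\|^2$.

Fix $B$ and abbreviate $t=t_B$. Let $I$ equal $i$ with probability $\lambda_i/t$, and let
\[
\bar\psi=\E\psi_I=\frac1t\sum_{i=1}^{L-\ell}(\lambda_{i+\ell}-\lambda_i)\mathbf 1_{(i,\,i+\ell]}.
\]
Since $D(\mathbf 1_{(i,i+\ell]})=\lambda_{i+\ell}-\lambda_i$, we have $D(\bar\psi)=\Delta_{B,\ell}/t$ and $D(\psi_i)^2\le2\Delta_{B,\ell}$. Moreover,
\begin{equation}
\label{eq:norms}
\|\psi_i\|^2\le2t,\qquad \|\bar\psi\|^2\le\frac{2\ell\Delta_{B,\ell}}{t},\qquad \E\|\psi_I\|^2\le\frac2t\sum_{|i-j|\le\ell}\lambda_i\lambda_j\le\frac{6\ell e_B}{t}.
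\end{equation}
The middle bound holds because each point lies in at most $\ell$ of the intervals, so that $\bar\psi^2\le\ell\Delta_{B,\ell}/t^2$ pointwise.

\emph{Concentration.} Let $N$ be the number of sample points in $B$ and $J=\mathbf 1\{N\ge1\}$. Given $N$, these points are independent copies of $I$. With the convention $0/0=0$, the Poisson$(t)$ distribution satisfies
\[
\frac t{1+t}\le\E J\le\frac{2t}{1+t},\qquad \E\frac JN=O\Big(\frac t{(1+t)^2}\Big),\qquad \E\frac J{N^2}=O\Big(\frac1{(1+t)^2}\Big).
\]
Hence $\E D(F_B)\ge\Delta_{B,\ell}/(1+t)$. Conditioning on $N$ and using $\Delta_{B,\ell}\le2t^2$, we also get
\[
\Var D(F_B)\le2\Delta_{B,\ell}\,\E\frac JN+e^{-t}\Big(\frac{\Delta_{B,\ell}}t\Big)^2=O\Big(\frac{\Delta_{B,\ell}}{1+t}\Big).
\]
Next, $\|F_B\|^2\le2Y_B+2Y_B'$, where $Y_B=J\|\bar\psi\|^2$ and $Y_B'=\|F_B-J\bar\psi\|^2$. By~\eqref{eq:norms},
\[
\E Y_B=O\Big(\frac{\ell\Delta_{B,\ell}}{1+t}\Big),\qquad \Var Y_B=e^{-t}\|\bar\psi\|^2\,\E Y_B\le2te^{-t}\,\E Y_B\le\E Y_B .
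\]
Given $N\ge1$, the variable $Y_B'$ is the squared norm of an average of $N$ independent centered vectors, each of squared norm at most $8t$. Expanding the second and fourth moments gives
\[
\E[Y_B'\mid N]\le\frac{\E\|\psi_I\|^2}{N},\qquad \E[(Y_B')^2\mid N]\le\frac{3\,\E\|\psi_I-\bar\psi\|^4}{N^2}\le\frac{24t\,\E\|\psi_I\|^2}{N^2}.
\]
So the mean and the variance of $Y_B'$ are both $O(\ell e_B/(1+t)^2)$.

Sum over the blocks, and apply~\eqref{eq:energy} and Chebyshev's inequality. With probability $1-O(1/\Delta_\ell)=1-O(1/m)$,
\[
D(F)\ge\Delta_\ell/2\qquad\text{and}\qquad\|F\|^2\le C_2\,\ell\,(Z+\Delta^*),
\]
for a constant $C_2\ge1$. Let $\beta$ be the largest power of two not exceeding $\Delta_\ell/(24C_2\ell(Z+\Delta^*))$. On this event,
\[
M\,\Gamma_6(a,\beta F)\ge\beta\Delta_\ell/4=\Omega(G_\ell)=\Omega(M\gamma).
\]
Clearly $\beta\le1/4$. Also $\beta\ge1/M$, because $\Gamma_6(a,\beta F)\le2\beta$ and $\gamma=m/M$.

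\emph{Selection.} The right translate, lag and $\beta$ depend on $P$. For each $a$, the procedure therefore lists the functions $\beta F$ for all translates, all lags, all powers of two in $[1/M,1/4]$, and each of the four Poisson samples. As $M\le n^2$ implies $k\le n^3$, there are $n^{O(1)}$ candidates. Except with probability $O(k/m^4)=O(1/n)$, every $a$ has a candidate with $\Gamma_6=\Omega(\gamma)$.

Let $\phi_a$ be the candidate that maximizes $\hat\Gamma_5$, the empirical version of $\Gamma_5$ on the validation draws. The variable being averaged is bounded, and its second moment is $O(b)$, where $b=\E[\phi(X)^2+\phi(X+a)^2]$. By Bernstein's inequality, with probability $1-O(1/n)$ all candidates satisfy
\[
|\hat\Gamma_5-\Gamma_5|=O\Big(\sqrt{\frac{b\log n}M}+\frac{\log n}M\Big)\le b+O(\gamma/n).
\]
That is, $\Gamma_6-O(\gamma/n)\le\hat\Gamma_5\le\Gamma_4+O(\gamma/n)$. Thus $\Gamma_4(a,\phi_a)=\Omega(\gamma)$ for every $a\ne0$.
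\end{proof}

The second lemma uses three facts about divergences. The KL divergence of a Poisson sample of intensity $\lambda'$ from one of intensity $\lambda$ is at most $\sum_x(\lambda'(x)-\lambda(x))^2/\lambda(x)$. The quantity $\log(1+\chi^2)$ bounds the KL divergence and is additive over product measures. Finally, for any intermediate law $H_*$,
\begin{equation}
\label{eq:triangle}
\KL(H_1\|H_0)\le2\KL(H_1\|H_*)+\log\big(1+\chi^2(H_*\|H_0)\big).
\end{equation}
Indeed, the left side equals $\KL(H_1\|H_*)+\E_{H_1}\log\frac{dH_*}{dH_0}$. By Jensen's inequality, the last term is at most $\KL(H_1\|H_*)+\log\E_{H_*}\frac{dH_*}{dH_0}$.

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\rho=C_0\eps$ for a large constant $C_0$, and take $\eps_0$ small enough that $\rho\le1/2$. Put $L_0=\min\{q,(\mu\eps^2)^{-2/3}\}$. If $\mu\eps^2\ge1$, then $\gamma=\eps^2$. Otherwise $\gamma=\mu\eps^4\min\{1,\mu L_0\}$, $L_0\ge1$, and $k>M\eps^2\ge n$.

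In the first two cases below we take $a=1$ and $\lambda(x)=\mu(1+\rho\sigma_x)$ with signs $\sigma_x=\pm1$. For independent uniform signs, the bounded differences inequality shows that every nonzero shift changes at least $k/4$ signs, except with probability $ke^{-\Omega(k)}$. Whenever every nonzero shift changes $\Omega(k)$ signs, $\lambda/|\lambda|$ is $\eps$-aperiodic for large $C_0$.

\smallskip
\emph{Case 1: $\mu\eps^2\ge1$.} Fix signs such that every nonzero shift changes $\Omega(k)$ of them. For bounded $k$, a single plus sign will do. The Poisson bound gives $\KL(H_1\|H_0)=O(rM\eps^2)$.

\smallskip
\emph{Case 2: $\mu\eps^2<1$ and $\mu L_0>1/100$.} Here $\gamma=\Theta(\mu\eps^4)$. Use random signs. Let $H_*$ be $H_0$ with the two short samples given the constant intensity $r\mu$. Shifting the short samples maps $H_0$ to $H_1$ and preserves $H_*$, so $\KL(H_1\|H_*)=\KL(H_0\|H_*)$. Both $H_0$ and $H_*$ are products over $x\in\Z_k$. By~\eqref{eq:triangle}, it suffices to show that at one site both $\chi^2$ divergences between them are $O(r\mu^2\eps^4)$.

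Condition on the count of the first sample at the site, and let $y$ be the posterior mean of its sign. If $p_\pm$ are the Poisson laws of means $\mu(1\pm\rho)$, then
\[
\E y^2=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=O(\mu\eps^2).
\]
Let $\nu=2r\mu$ and let $T$ be the total count of the short samples at the site. For $\sigma\in\{-1,0,1\}$ put $R_\sigma=(1+\rho\sigma)^Te^{-\nu\rho\sigma}$. The likelihood ratio $R$ of $H_0$ to $H_*$ at the site is the posterior average of $R_{\pm1}$, and $R_0=1$. The Poisson generating function gives
\[
\E_{H_*}\frac{R_\sigma R_{\sigma'}}{R_\tau}=\exp\Big(\frac{\nu\rho^2(\sigma-\tau)(\sigma'-\tau)}{1+\rho\tau}\Big),\qquad \sigma,\sigma',\tau\in\{-1,0,1\}.
\]
Expanding the exponential, with $\sigma$ drawn from the posterior, we obtain
\[
\E_{H_*}\frac{(R-1)^2}{R_\tau}=\sum_{j\ge1}\frac1{j!}\Big(\frac{\nu\rho^2}{1+\rho\tau}\Big)^j\Big(\E(\sigma-\tau)^j-(-\tau)^j\Big)^2=O(\nu\rho^2y^2+\nu^2\rho^4),
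\]
since $\nu\rho^2=O(1)$. Averaged over $y$, this is $O(r\mu^2\eps^4)$. The two $\chi^2$ divergences are $\E_{H_*}(R-1)^2$ and $\E_{H_*}(R-1)^2/R$. The first is the case $\tau=0$, and the second is covered by $1/R\le1/R_1+1/R_{-1}$.

\smallskip
\emph{Case 3: $\mu\eps^2<1$ and $\mu L_0\le1/100$.} Here $\gamma=L_0\mu^2\eps^4$. We partition $\Z_k$ into blocks. A block of length $l$ is a progression of difference $a$, numbered $0,\dots,l-1$. It carries a probability distribution $b$, its \emph{envelope}, and a set $\Xi\subseteq\Z_l$ of frequencies.
\begin{itemize}
\item If $L_0=q$, let $L=q$ and $a=k/q$. The blocks are the cosets of the subgroup generated by $a$, the envelope is uniform, and $\Xi=\Z_q\setminus\{0\}$.
\item If $L_0<q$, let $L=\lceil5L_0\rceil$ and $a=1$. The blocks are intervals with $L\le l\le2L$, and
\[
b(x)=\frac{1+l^{-2}-\cos(2\pi x/l)}{l\,(1+l^{-2})},\qquad \Xi=\Z_l\setminus\{0,\pm1\}.
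\]
\end{itemize}
Let $\theta=\mu L\le0.06$. The number $K$ of blocks satisfies $M/2\le K\theta\le M$, so $K\ge M\ge\sqrt{nk}$. Independently for each block, draw $\xi\in\Xi$ and $\varphi\in[0,2\pi)$ uniformly, and put $\sigma(x)=\cos(2\pi\xi x/l+\varphi)$. Then, again independently, set
\[
\lambda(x)=\begin{cases} b(x)&\text{on the whole block, with probability $\theta$ (a \emph{heavy} block),}\\ \theta\, b(x)\,(1+\rho\,\sigma(x))&\text{otherwise (a \emph{light} block).}\end{cases}
\]
The envelope has no Fourier component in $\Xi$, so $\sum_xb(x)\sigma(x-t)=0$ for every integer $t$. Thus each block has mass exactly $1$ or $\theta$. It follows that $|\lambda|\ge M/2$ always, and $|\lambda|\le3M$ with probability $1-o(1)$.

\emph{Aperiodicity.} Fix $u\ne0$ and let
\[
U=\sum_x\min\big\{|\lambda(x)-\lambda(x+u)|,\ 4\rho\theta/L\big\}.
\]
Consider $x$ and $x'=x+u$. With probability at least $3/4$ both lie in light blocks. Given this, $\lambda(x)-\lambda(x')$ is a constant plus $\rho\theta W$, where $W=b(x)\sigma(x)-b(x')\sigma(x')$ is symmetric and $|W|\le4/L$. By symmetry, the term of $x$ has conditional expectation at least $\frac12\rho\theta\,\E|W|\ge\frac18\rho\theta L\,\E W^2$.

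We have $\E\sigma(x)^2=1/2$, and we claim that $\E\sigma(x)\sigma(x')\le1/4$. This expectation vanishes for different blocks. Within a block it is $\frac12\E\cos(2\pi\xi(x-x')/l)$, which is negative for cosets and at most $\frac1{2(l-3)}$ for intervals. Hence $\E W^2\ge b(x)^2/4$. Since $\sum b(x)^2\ge1/2L$ on each block, $\E U=\Omega(\rho\theta K)$.

Changing one block changes $U$ by at most $16\rho\theta$. By the bounded differences inequality, $U=\Omega(\rho M)$ for all $u\neq0$, except with probability $ke^{-\Omega(K)}=o(1)$. So $\lambda/|\lambda|$ is $\eps$-aperiodic with probability $1-o(1)$, for large $C_0$.

\emph{Shifting the envelope.} Let $H_*$ be $H_0$ with $\sigma(x)$ replaced by $\sigma(x-1)$ in the first short sample and by $\sigma(x+1)$ in the second. The envelopes stay in place. For cosets, $H_*=H_1$.

For intervals, we bound $\KL(H_1\|H_*)$ by revealing all block parameters and using the Poisson bound. Let $|x|$ be the distance from $x$ to $0$ in $\Z_l$. Then $b(x)=\Theta((1+|x|)^2/L^3)$ and $b(x\pm1)-b(x)=O((1+|x|)/L^3)$. So in a block of mass $t$, each site whose shifted neighbor is in the same block contributes $O(rt/L^3)$. An end site whose neighbor is in a block of mass $t'$ contributes $O(r(t+t')^2/(tL^3))=O(r(t+t')/(\theta L^3))$. Here $L\ge\mu^{-2/3}$ and $\mu\le1$, so $\theta L=\mu L^2\ge1$. Summing, and using $\E|\lambda|\le2M$ and $L^{-2}\le(\mu\eps^2)^{4/3}=\gamma$, we get
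\begin{equation}
\label{eq:envelope}
\KL(H_1\|H_*)=O(rM/L^2)=O(rM\gamma).
\end{equation}

\emph{Shifting the oscillation.} Both $H_0$ and $H_*$ are products over blocks. Fix a block, and let $\mathcal H$ be the law of its three samples when it is heavy. This law is the same under $H_0$ and $H_*$. Under $\mathcal H$, the total number $j$ of points is Poisson$(1+2r)$, and their positions $x_1,\dots,x_j$ are independent with distribution $b$. The law of a light block has density $e^{(1+2r)(1-\theta)}\theta^jR$ with respect to $\mathcal H$, where $R$ equals
\[
R^0=\E_\sigma\prod_{i=1}^j\big(1+\rho\,\sigma(x_i)\big)\ \text{ under }H_0,\qquad R^*=\E_\sigma\prod_{i=1}^j\big(1+\rho\,\sigma(x_i-t_i)\big)\ \text{ under }H_* .
\]
Here $t_i$ is $0$, $1$ or $-1$ according to the sample that contains the $i$th point. The law of the block under $H_0$ is at least $\theta\mathcal H$. Hence the $\chi^2$ divergence of $H_*$ from $H_0$ on this block is
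\begin{equation}
\label{eq:block}
O\big(\theta^{-1}\,\E_{\mathcal H}[\theta^{2j}(R^*-R^0)^2]\big).
\end{equation}

Condition on $j$ and the $t_i$, and let $\sigma'$ be an independent copy of $\sigma$, with frequency $\xi'$. Since $\E_{\mathcal H}R^*=1$,
\[
\E_{\mathcal H}(R^*-1)^2=\E_{\sigma,\sigma'}\prod_{i=1}^j(1+\rho^2\alpha_i)-1,\qquad \alpha_i=\sum_xb(x)\sigma(x-t_i)\sigma'(x-t_i).
\]
Each $\alpha_i$ has mean zero and absolute value at most $1$. All of them vanish unless $\xi+\xi'$ or $\xi-\xi'$ lies in $\{0,\pm1\}$ modulo $l$, which has probability $O(1/L)$. So this expression is $0$ for $j\le1$, and $O(2^j\rho^4/L)$ in general. The same holds for $R^0$.

Moreover, $R^*=R^0$ unless some point belongs to a short sample. Given $j$, this has probability at most $2rj$. Thus~\eqref{eq:block} is
\[
O\Big(\frac1\theta\sum_{j\ge2}\frac{3^j}{j!}\,\theta^{2j}\cdot rj\cdot\frac{2^j\rho^4}{L}\Big)=O\Big(\frac{r\theta^3\eps^4}{L}\Big).
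\]
Summing over the $K\le M/\theta$ blocks gives
\[
\log\big(1+\chi^2(H_*\|H_0)\big)=O(rM\theta^2\eps^4/L)=O(rML\mu^2\eps^4)=O(rM\gamma).
\]
Together with~\eqref{eq:envelope} and~\eqref{eq:triangle}, this proves the lemma.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have determined, up to constant factors, the non-adaptive query complexity of joint alignment with an unknown noise distribution. For large $k$ it depends on the size of the smallest nontrivial subgroup of $\Z_k$, and prime moduli are polynomially easier than even ones. Two questions remain. We do not know for which $k$, beyond the range of Proposition~\ref{prop:poly}, the optimal number of queries can be attained in polynomial time. For adaptive algorithms, a gap of at most a logarithmic factor remains between $Q(n)$ and $Q(n\log n)$.

\end{document}
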